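# Steering opinion dynamics with limited attention by strategic newcomers and small perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** When every agent attends only to the $k$ opinions nearest to her own, clusters cannot be moved by newcomers and are hardly moved by small perturbations. We ask whether they resist both together. We consider scalar opinions, $m$ newcomers who choose their opinions freely, and finitely many worst-case perturbations of total size $\varepsilon$. A clusterization whose largest cluster has size $s$ is robust if and only if $s+2m\le 2k+1$. For $m\ge2$, every other clusterization can be steered to any prescribed one, in optimal time of order $1/\varepsilon$ if $s+2m=2k+2$ and of order $\log(1/\varepsilon)$ otherwise. A single newcomer meets a parity obstruction: she can move a consensus of $2k+1$ agents if $k$ is odd, but not if $k$ is even and at least $22$.

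## 1 Introduction

Models of opinion dynamics are often used to ask how far a few manipulators can sway a population. For bounded confidence models, the answer is discouraging. One additional agent can make two clusters merge [3], and a leader can gather the population and bring it to a chosen opinion [6,12]. Strategic agents who are free to announce any opinion have also been studied in these models [10].

Limited attention appears to protect against such manipulation. In the *topological* model [2,5], each agent is influenced by her $k$ nearest peers, so that $k+1$ agents in agreement ignore everybody else. Ceragioli, Frasca and Rossi [5] proved that clusterizations are stable to the addition of agents. They also proved that clusters of at most $2k+1$ members recover from small perturbations, and suggested that limited attention may help to stabilize social norms. For an asynchronous variant, Rossi and Frasca [11] had concluded that control by leadership is unsuitable.

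These two stability results treat each disruption in the absence of the other. However, a cluster ignores a newcomer at every position only if its agreement is exact. We therefore ask: *what can strategic newcomers do to a clusterization that is also subject to arbitrarily small perturbations?* As in the structural stability of [5], we take the worst case over the perturbations.

The answer depends on the number $m$ of newcomers and on the size $s$ of the *largest* cluster. If $s+2m\le2k+1$, small perturbations of total size $\varepsilon$ move no opinion by more than $(2k+1)\varepsilon$. If $s+2m\ge2k+2$ and $m\ge2$, the population can be steered to any clusterization, with prescribed opinions and memberships. We also determine the order of the time that this takes (Theorem 1). For $m=1$ the robustness threshold is the same, and any clusterization can be reached when, for instance, some cluster has exactly $2k$ or at least $3k$ members (Theorem 2). Some restriction on the sizes is necessary (Theorem 3).

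The robustness estimate counts common neighbors, as do the consensus proof in [5] and classical arguments on approximate agreement [7]. Nearest-neighbor averaging with adversaries is studied in distributed learning [8,9], where the aim is agreement among all honest agents and adversaries may send different values to different recipients. For $s=k+1$, our condition becomes the one-third bound familiar from that literature. Our main contribution is the converse. Its difficulty is that the newcomers can be far fewer than $k$, while any $k+1$ agents who reach agreement stop moving. We split a cluster into smaller blocks, one of which is balanced between two others. An agent balanced in this way appears in [4, Example 5], in a generalized solution that slides along a discontinuity. Our trajectories avoid the discontinuities and are uniquely determined by the inputs.

Section 2 defines the controlled model, Section 3 contains the results and their proofs, and Section 4 comments on them.

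## 2 Mathematical model

Fix integers $1\le k<n$ and $m\ge1$, and write $K=k+1$. There are $n$ *ordinary* agents with opinions $x\in\mathbb R^n$ and $m$ *strategic* agents with opinions $y=(x_{n+1},\dots,x_{n+m})$. The *strategy* $y(t)$ is any measurable function. For an ordinary agent $i$, let $N_i$ consist of the $k$ other agents, of either kind, who are nearest to her, and call $W_i=N_i\cup\{i\}$ her *window*. The dynamics is
$$\dot x_i=F_i(x,y)=\sum_{\ell\in N_i}(x_\ell-x_i)=\sum_{\ell\in W_i}x_\ell-Kx_i .\tag{1}$$
A *solution* is a locally absolutely continuous function that satisfies (1) almost everywhere, for some way of breaking ties. An *$\varepsilon$-evolution* is a solution interrupted by finitely many jumps whose sup-norms $\|\cdot\|$ add up to at most $\varepsilon$. A jump at time $0$ is allowed.

A *cluster* is a maximal set of ordinary agents with equal opinions. Its members are *at rest* if there are at least $K$ of them. A *clusterization* is a state in which all ordinary agents are at rest, and a *consensus* is a clusterization with one cluster.

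Since $F$ is discontinuous, solutions need not be unique [4]. Our negative results hold for all solutions, whereas our constructions use only the following kind. A configuration $(x,y)$ is *regular* if, for every ordinary agent $i$ not at rest, a neighbor and an agent outside $W_i$ can be equally distant from $i$ only when they share an opinion different from $x_i$. This property persists under small changes that leave the agents at rest in place. Near a regular configuration, each such $F_i$ is a fixed linear combination of coordinates and order statistics, so it is Lipschitz and independent of tie-breaking. Agents at rest stay in place, by Lemma 1 below. Hence a regular solution with a piecewise continuous strategy is the only solution for that strategy and initial condition.

A clusterization $\bar x$ is *robust* if the supremum of $\|x(t)-\bar x\|$, over all times and all $\varepsilon$-evolutions from $\bar x$, tends to zero with $\varepsilon$. It can be *steered* to a clusterization $\bar x'$ if, for every $\varepsilon>0$, some regular $\varepsilon$-evolution with a piecewise continuous strategy leads from $\bar x$ to $\bar x'$ in finite time. We denote the infimum of these times by $T_\varepsilon$. Estimates of $T_\varepsilon$ refer to $\varepsilon\to0$ with all other data fixed.

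The model is invariant under translations, dilations and reflections of the opinions. In our constructions, unused strategic agents are kept far away.

## 3 Analysis

We begin with the robustness estimate and with explicit solutions that show it to be sharp. We then develop a method to move clusters, and finally consider a single strategic agent.

### 3.1 Robustness of small clusters

**Lemma 1.** *Let $C$ be a set of $s\ge K$ ordinary agents, whose opinions have diameter $D_C$. Along any solution, the following hold almost everywhere.*

1. *All neighbors of $i\in C$ lie within $D_C$ of $x_i$, so $|\dot x_i|\le kD_C$.*
2. *If the members of $C$ have altogether at most $b$ neighbors outside $C$, then $\dot D_C\le-(2K-s-2b)D_C$.*

*Proof.* The first claim holds because at least $k$ other agents lie within $D_C$ of $x_i$. For the second, let $i$ and $j$ be a highest and a lowest member of $C$. Then
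$$\dot D_C=\sum_{\ell\in W_i}(x_\ell-x_i)+\sum_{\ell\in W_j}(x_j-x_\ell).$$
The two windows share at least $2K-s-b$ agents, each of whom contributes $-D_C$. An agent in only one window contributes at most $0$ if she belongs to $C$, and at most $D_C$ otherwise. ∎

In particular $\dot D_C\le2kD_C$, so agents at rest do not move.

**Proposition 1 (Robustness).** *Let $\bar x$ be a clusterization with largest cluster size $s$, and let $g$ be the least distance between its clusters ($g=\infty$ for a consensus). Put $\mu=2K-s-2m$. Up to and including the first time when $\|x(t)-\bar x\|\ge g/4$, every $\varepsilon$-evolution from $\bar x$ satisfies*
$$\|x(t)-\bar x\|\le\varepsilon\Big(1+2k\int_0^te^{-\mu\tau}\,d\tau\Big).\tag{2}$$
*If $s+2m\le2k+1$ and $(2k+1)\varepsilon<g/4$, the evolution stays within $(2k+1)\varepsilon$ of $\bar x$ and converges to a clusterization with the same clusters.*

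*Proof.* While $\|x-\bar x\|<g/4$, the members of a cluster $C$ of $\bar x$ have no ordinary neighbors outside $C$. Thus $\dot D_C\le-\mu D_C$. If the jumps have sizes $\varepsilon_j$ and occur at times $t_j$, then
$$D_C(t)\le2\sum_{t_j\le t}\varepsilon_je^{-\mu(t-t_j)}.$$
Integrating $|\dot x_i|\le kD_C$ gives (2). Under the last assumptions $\mu\ge1$, so the distance $g/4$ is never reached. Diameters and velocities then decay exponentially after the last jump. ∎

### 3.2 Traveling waves

Call *block* a group of at most $k$ ordinary agents with a common opinion. The simplest way to move $2k$ agents is to split them into two blocks of $k$. Each agent then has one neighbor outside her block, so the first block can follow a strategic agent while the second follows the first. This idea extends to all sizes beyond the threshold.

**Proposition 2 (Drift after one perturbation).** *Let $m\ge2$ and $n+2m\ge2k+2$. Arbitrarily close to any consensus, there is an initial condition from which a smooth strategy produces a regular solution with $x_i(t)\to-\infty$ for all ordinary $i$.*

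*Proof.* By invariance under dilations and translations, it suffices to find one such solution. Let $\varphi(t)=\sigma e^{-Kt}$ with $\sigma>0$ small. Say that agent $\ell$ has *type* $(z_\ell,\xi_\ell)$ if
$$x_\ell(t)=z_\ell-vt+\xi_\ell\varphi(t).$$
Equation (1) holds if $\sum_{\ell\in W_i}(z_\ell-z_i)=-v$ and $\sum_{\ell\in W_i}\xi_\ell=0$ for every ordinary $i$.

Suppose first that $n=2K-2h$ with $h\ge1$, so that $h\le\min(m,K-h)$. Take $v=h$. Use $h$ strategic agents of type $(-1,\frac{K-h}{h})$ and two blocks of size $K-h$, of types $(0,-1)$ and $(1,\frac h{K-h})$. The first block is strictly nearer to the strategic agents than to the second block, and the second has $h$ neighbors in the first. Both conditions hold.

Suppose next that $n=2k+r$, with $1\le r\le k-2$ and $r\equiv k\pmod 2$. Take $v=1$ and $j=(k-r)/2+1<k$, and use these types:

| Agents | one strategic | $k-j$ | $j$ | $r$ | $k$ |
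|---|---|---|---|---|---|
| Type | $(-2,b)$ | $(-1,a')$ | $(-1,a)$ | $(0,-k)$ | $(1,1)$ |

Here $a=(rk-j+1)/j>0$ and $b=-ja-(k-j)a'$. We choose $a'<-2k-1$ so negative that $b>2a+k$. The $k$ lowest ordinary agents then attend to each other and to the strategic agent. The middle window contains its own $r$ agents, the $j$ agents of type $(-1,a)$, and $j-1$ members of the last block. The last block has one neighbor in the middle. Again both conditions hold.

In the second case, and in the first with $h=1$, the gap $g_0$ between the last two blocks decreases to $1$. Append any number of blocks of size $k$ on the right, with initial gaps $g_0<g_1<g_2<\cdots$. While these inequalities hold, each appended block follows the previous one and $\dot g_i=g_{i-1}-g_i$. By induction on $i$, we get $\frac d{dt}(g_i-g_{i-1})\ge-(g_i-g_{i-1})$ and $\dot g_i<0$. The inequalities therefore persist, and the appended blocks have velocities below $-1$. All these solutions are regular.

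We have covered the even sizes $n\le2k$, and the sizes $n>2k$ whose remainder modulo $k$ is zero or has the parity of $k$. For every other admissible $n$, the size $n+1$ is covered with at most $m-1$ strategic agents. The spare strategic agent then plays the role of the missing ordinary one. ∎

### 3.3 Formations

To reach a prescribed target quickly, we need to vary the width of such waves. We use three *formations* with spacing $d>0$. In each of them, all remaining ordinary agents are at rest.

- A *pair* has blocks of sizes $K-h_1$ and $K-h_2$ at $z_1$ and $z_2=z_1+d$, where $h_1,h_2\ge1$ and $h_1+h_2\le K$.
- A *triple* has blocks of sizes $k,r,k$ at $z_1$, $z_2=z_1+d$ and $z_3=z_2+d$, where $1\le r\le k$.
- An *anchored triple* has the first two blocks of a triple, and a cluster at rest at $z_3$.

For pairs and triples, the remaining ordinary agents must be farther than $d$ from every block. An anchored triple comes with a number $\rho\in(0,d]$ such that no remaining ordinary agent lies in $(z_1-\rho,z_3)$.

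For both kinds of triple, write $K-r=2j+e$ with $e\in\{0,1\}$. We assign to each formation a polytope $H$ of block velocities:
$$
\begin{aligned}
&\text{pair:}&&H=d\,\{(h_1-2m_1,\,2m_2-h_2):\ m_i\in[0,h_i],\ m_1+m_2\le m\},\\
&\text{triple, }m\ge2:&&H=d\,\mathrm{conv}\{(\pm1,e,\pm1),\ (0,e-2,\pm1)\},\\
&\text{triple, }m=1:&&H=d\,\mathrm{conv}\{(1,e,1),\ (1,e,-1),\ (-1,e,-1),\ (0,e-2,-1)\},\\
&\text{anchored triple:}&&H=\mathrm{conv}\{(-\rho,ed),\ (0,ed),\ (0,(e-2)d)\}.
\end{aligned}
$$
The signs in the second line are independent.

**Lemma 2 (Tracking).** *Let $z(t)$, $t\in[0,T]$, be a continuous, piecewise $C^1$ path of formations. Suppose that the memberships of the blocks and the opinions at rest are fixed, and that $\rho(t)$ is continuous in the anchored case. If the one-sided derivatives of $z$ always lie in the interior of $H(t)$, then for every $\delta>0$ some piecewise continuous strategy has a regular solution that stays within $\delta$ of the path.*

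*Proof.* We choose $\eta>0$ small, then $\sigma>0$ much smaller, and put $\varphi(t)=\sigma e^{-Kt}$. We first define a reference trajectory $x^*(t)$, together with placements of the strategic agents that nearly realize the vertices of $H$.

*Pairs.* Let $x^*$ be the given path. The vertices of $H$ correspond to integer values of $m_1,m_2$. Place $m_1$ strategic agents at $z_1-(1-\eta)d$ and $m_2$ at $z_2+(1-\eta)d$. Block $i$ attends to its $m_i$ strategic agents and to $h_i-m_i$ members of the other block. The velocities are $d\,(h_1-(2-\eta)m_1,\ (2-\eta)m_2-h_2)$.

*Triples.* Obtain $x^*$ by displacing $j$ members of the first block by $+\varphi$ and its other members by $-\varphi$. Seen from $z_2$, the former are at distance $d-\varphi$, the agents at $z_3$ at distance $d$, and the latter at distance $d+\varphi$. The middle block thus has $j$ neighbors on its left and $j+e\ge1$ at $z_3$. Without strategic agents, the velocities are $d\,(1,e,-1)+O(\sigma)$. Up to $O(\eta+\sigma)$, a strategic agent has the following effects.

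- At $z_1-(1-\eta)d$, she changes the first velocity to $-d$.
- At $z_3+(1-\eta)d$, she changes the third velocity to $d$.
- At $z_1+\eta d$, she changes the first velocity to $0$. She also replaces an agent at $z_3$ in the middle window, which changes the second velocity to $(e-2)d$.

Two strategic agents can combine the second placement with either of the others. This gives all the vertices.

*Anchored triples.* Use the same displacement, with one strategic agent at $z_1-(1-\eta)\rho$, at $z_1-\eta\rho$, or at $z_1+\eta\rho$. She is always the outside neighbor of the first block, and she enters the middle window only in the last case. This gives the three vertices up to $O(\eta+\sigma)$.

In each case, denote the placements by $y^p(t)$. The configurations $(x^*(t),y^p(t))$ are regular. The members of a displaced block have equal window sums, so the term $-Kx_i$ in (1) supplies exactly the derivative of their displacements $\pm\varphi$. By compactness, $H(t)$ contains a ball of fixed radius around $\dot z(t)$. Hence $\dot z(t)$ also lies in the convex hull of the approximate vertices, and
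$$\dot x^*(t)=\sum_p\theta_p(t)F(x^*(t),y^p(t))$$
for some measurable convex weights $\theta_p$.

We conclude by the classical relaxation argument [1]. Divide $[0,T]$ into $N$ equal intervals. On each interval $I$, use the placements $y^p$ in turn, for times $\int_I\theta_p$. By uniform continuity, the resulting strategies $y_N$ satisfy
$$\sup_{t\le T}\Big\|\int_0^t\big(F(x^*,y_N)-\dot x^*\big)\,d\tau\Big\|\longrightarrow0.$$
With the agents at rest held fixed, there is a tube around $x^*$ in which all placements are regular and $F$ is uniformly Lipschitz in $x$. By Gronwall's lemma, the solutions from $x^*(0)$ remain in this tube for large $N$ and converge uniformly to $x^*$. ∎

### 3.4 Moving clusters

Call a steering *fast* if $T_\varepsilon=O(\log(1/\varepsilon))$ and *slow* if $T_\varepsilon=O(1/\varepsilon)$. Finitely many steerings can be concatenated by dividing the budget $\varepsilon$ among them.

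In the next two lemmas, a clusterization has a cluster at $p$, and $p'\ne p$ is an opinion such that no cluster lies strictly between $p$ and $p'$. There may be a cluster at $p'$. The proofs use a fixed number of jumps of size $O(\delta)$, so we can take $\delta$ proportional to $\varepsilon$.

**Lemma 3 (Moving part of a cluster).** *One strategic agent can move any $u\ge K$ members of the cluster fast from $p$ to $p'$, provided that at least $K$ members stay at $p$.*

*Proof.* By reflection, assume $p'<p$. Divide the $u$ agents into one group of size $k+r$, with $1\le r\le k$, and blocks of size $k$.

Arrange the first group as an anchored triple with
$$z_3=p,\qquad d=\tfrac12(p-z_1),\qquad\rho=\min(d,\,z_1-p'),\qquad\dot z_1=-\rho/4 .$$
Its velocity $(-\rho/4,-\rho/8)$ has weight $1/4$ on the first vertex of $H$ and weight $e/2+\rho/(16d)\in(0,9/16]$ on the third. It is therefore interior. The point $z_1$ travels from $p-\delta$ to $p'+\delta$ in time $O(\log(1/\delta))$. After a jump of size $O(\delta)$, Lemma 2 lets us follow this path.

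A second jump puts the first block at $p'$ and the middle block at $(p+p')/2-\delta$. Keep the strategic agent at $p'$. The first block then stays there. The middle block has all its $K-r$ outside neighbors at $p'$, and converges to $p'$ exponentially. Once it is within $\delta$, a third jump completes its move.

Move the remaining blocks one at a time. A block of size $k$ at $z\in(p',p)$ follows a strategic agent at $z-\frac12\min(p-z,z-p')$. It travels from $p-\delta$ to $p'+\delta$ in time $O(\log(1/\delta))$, with one jump at each end. ∎

**Lemma 4 (Moving a whole cluster).** *A cluster of size $u$ can be moved from $p$ to $p'$*

1. *fast, if $m\ge2$ and $u+2m\ge2k+3$;*
2. *slowly, if $u+2m=2k+2$;*
3. *slowly, if $m=1$ and either $u\ge3k$, or $2k<u<3k$ and $u\equiv k\pmod2$.*

*Proof.* If $u>3k$, Lemma 3 moves all but $2k$ members, and these are covered by Claim 1 or Claim 2. So assume $u\le3k$. We use a pair if $u\le2k$, and a triple with $r=u-2k$ otherwise. Write $z_i=c+\zeta_id$, with $\zeta=(-\frac12,\frac12)$ or $\zeta=(-1,0,1)$. The center will obey $\dot c=vd$ for a constant $v\ne0$. By reflection, we may assume that $p'-p$ has the sign of $v$.

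*Claim 1.* There is $v\ne0$ such that $d\,(v,\dots,v)$ is interior to $H$. For a pair, $h_1+h_2=2K-u<2m$. Taking $m_i=h_i/2$ shows that the origin is interior, so any small $v$ works. For a triple,
$$H/d=\{(v_1,v_2,v_3):\ v_2\le e,\ \ |v_1|\le1-(e-v_2)/2,\ \ |v_3|\le1\},$$
and $v=-1/4$ works for both values of $e$.

Now let $d=\gamma\min(|c-p|,|c-p'|)$. The velocities $\dot z_i=vd(1\pm\gamma\zeta_i)$ are interior for a small fixed $\gamma<1/2$. The other ordinary agents are at distance at least $d/\gamma-d>d$ from the blocks. The center travels from distance $\delta$ of $p$ to distance $\delta$ of $p'$ in time $O(\log(1/\delta))$. Apply Lemma 2, with one jump at each end.

*Claims 2 and 3.* For every small $\lambda>0$, there is $v\ge1/2$ such that the vector with entries $d\,(v-\lambda\zeta_i)$ is interior to $H$. In Claim 2, take $h_1=h_2=m$. The interior of $H/d$ is $\{-m<v_2<v_1<m\}$, and $v=1/2$ works. In Claim 3, we have $e=1$ and take $v=1-3\lambda$. The required vector has the positive weights $1-2\lambda$, $\lambda/4$, $\lambda/4$, $3\lambda/2$ on the four affinely independent vertices of $H$.

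Start at $c=p$, and let $d=\delta e^{-\lambda t}$ with $\lambda=\delta/(4|p'-p|)$. By time $(\log2)/\lambda=O(1/\delta)$, the center would cover the distance $v\delta/(2\lambda)\ge|p'-p|$. Stop when it is at distance $3\delta$ from $p'$. For small $\delta$, the other ordinary agents remain farther than $d$ from the blocks. Apply Lemma 2 as before. ∎

We can now answer our question for two or more strategic agents.

**Theorem 1 (Robust or fully steerable).** *Let $m\ge2$, let $\bar x$ be a clusterization with largest cluster size $s$, and let $\bar x'\ne\bar x$ be any clusterization of the same $n$ agents.*

1. *If $s+2m\le2k+1$, then $\bar x$ is robust and cannot be steered to $\bar x'$.*
2. *If $s+2m=2k+2$, then $\bar x$ can be steered to $\bar x'$, and $T_\varepsilon=\Theta(1/\varepsilon)$.*
3. *If $s+2m\ge2k+3$, then $\bar x$ can be steered to $\bar x'$, and $T_\varepsilon=\Theta(\log(1/\varepsilon))$.*

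*In the last two cases, a number of jumps independent of $\varepsilon$ suffices.*

*Proof.* The first claim follows from Proposition 1. In the other cases, use Lemma 4 to merge a largest cluster with an adjacent one, and repeat until one cluster remains. Let $p_1<\dots<p_q$ be the opinions in $\bar x'$. Move the single cluster to $p_q$. Then use Lemma 3 to send the prescribed agents to $p_1,\dots,p_{q-1}$, in this order. All moves are fast, except possibly the first one in case 2.

For the lower bounds, let $R=\min(g/4,\|\bar x'-\bar x\|)$, and apply (2) at the first time $t$ when $\|x(t)-\bar x\|\ge R$. We obtain $R\le\varepsilon(1+2kt)$ in case 2 and $R\le\varepsilon(1+2ke^{|\mu|t})$ in case 3. ∎

### 3.5 Special case $m=1$

**Theorem 2 (One strategic agent).** *Let $m=1$. A clusterization is robust if and only if all its clusters have at most $2k-1$ members. It can be steered to every clusterization, with $T_\varepsilon=O(1/\varepsilon)$, if it has a cluster of size $u$ such that $u=2k$, or $u\ge3k$, or $2k<u<3k$ and $u\equiv k\pmod2$.*

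*Proof.* Such a cluster can be moved by Lemma 4, and after a merger it has more than $3k$ members. The construction in Theorem 1 therefore applies. Proposition 1 gives robustness when all sizes are at most $2k-1$, and we have just excluded it when some size equals $2k$. If a cluster has more than $2k$ members, the last step in the proof of Lemma 3 takes $k$ of them to a distance independent of $\varepsilon$. ∎

The parity condition cannot simply be dropped. For even $k$, a single agent balanced between two blocks of size $k$ has velocity close to an even multiple of $d$. A block with one ordinary outside neighbor moves at speed $d$, so the two cannot travel together. The next proof rules out all other configurations and strategies as well.

**Theorem 3 (Parity).** *Let $m=1$ and $n=2k+1$. If $k$ is odd, every consensus can be steered to every other. If $k\ge22$ is even, there is a constant $C_k$ such that, along every $\varepsilon$-evolution from a consensus, the median opinion stays within $C_k\varepsilon$ of its initial value.*

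*Proof.* The odd case follows from Theorem 2. Let $k=2q\ge22$, and sort the ordinary opinions as $x_1\le\dots\le x_n$ at each time. Absolutely continuous functions have equal derivatives almost everywhere on the set where they coincide. We can therefore apply (1) and Lemma 1 to the sorted opinions, and differentiate a minimum or maximum through any term that attains it. All differential statements below hold almost everywhere, and implied constants depend only on $k$.

Let $z=x_K$ be the median, and put $a_i=z-x_{K-i}$ and $b_i=x_{K+i}-z$ for $1\le i\le k$. Define
$$A=a_k,\quad B=b_k,\quad D=A+B,\quad w=\min(A,B),\quad S=\sum_{i=1}^k\big[(A-a_i)+(B-b_i)\big].$$
All velocities are $O(D)$. Applied to the $K$ lowest and the $K$ highest agents, Lemma 1 gives $\dot z=O(w)$ and $\dot w=O(w)$.

*Step 1: the diameter.* The window of the lowest agent consists of $x_1,\dots,x_k$ and either $z$ or $y$, the latter only if $|y-x_1|\le A$. The highest agent has the symmetric property. A strategic agent outside $[x_1,x_n]$ belongs to at most one of these two windows. Hence
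$$-\dot D\ge S-|A-B|\ \text{ always},\qquad-\dot D\ge S+w\ \text{ if }y\in[x_1,x_n].\tag{3}$$

*Step 2: a Lyapunov function.* Put $\alpha=a_3$, $\beta=A-a_3$, and
$$U_+=\min\{3B,\ D-\tfrac12(\alpha-B)\}+4\max\{3\beta-2\alpha,\,0\}.$$
Define $U_-$ by exchanging left and right, and let $U=\min(D,U_+,U_-)$. Note that $U\ge w$. Writing $Q=-\dot U$, we claim that
$$U=D\ \Rightarrow\ |A-B|\le\tfrac56S\ \text{ and }\ Q\ge\tfrac16S,\qquad\qquad U<D\ \Rightarrow\ Q\ge\tfrac12w.\tag{4}$$

Suppose $U=D$. If $3\beta\le2\alpha$, then $U_+\ge D$ forces $\alpha\le B$, so $A-B\le\beta$. Otherwise $A<5\beta/2$. Since $S\ge3\beta$, both cases give $A-B\le5S/6$. Symmetry and (3) prove the first implication.

Suppose $U<D$, say $U=U_+$. Then $A>2B$ or $\alpha>B$, and in either case $D<2A$. If $\beta\ge\alpha$, the last term of $U_+$ would be at least $2A$, which is impossible. Consequently
$$\beta<\alpha,\qquad w=B<\alpha.$$
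The $K$ highest agents thus have no outside neighbors other than $x_{K-1}$, $x_{K-2}$ and $y$. Lemma 1 gives $\dot B\le-(K-6)B$ and $\dot z\ge-3B$.

Because $\beta<\alpha$, the window of agent $K-3$ consists of $x_1,\dots,x_k$ and one opinion not exceeding $z$. The corresponding extra opinion for agent $1$ is at least $z-2A$. Moreover, agent $K-3$ has at most three neighbors on her right, each within distance $\alpha$. Therefore
$$\dot\beta\le2A-K\beta,\qquad\dot\alpha\ge-3B-3\alpha\ge-6\alpha.$$
When $3\beta\ge2\alpha$, these bounds yield $3\dot\beta-2\dot\alpha\le(33-3K)\beta\le0$. So the last term of $U_+$ does not increase.

If the minimum in $U_+$ equals $3B$, its derivative is at most $-3(K-6)B$. Otherwise $\alpha+2\beta\le3B$, so $A\le3B$, and its derivative is at most
$$(A-B)+\tfrac32(B+\alpha)-\tfrac12(K-6)B\le\tfrac12(22-K)B\le-\tfrac12B.$$
This proves (4).

*Step 3: the median.* Let
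$$E_+=b_q-a_{q+1},\qquad E_-=a_q-b_{q+1},\qquad E=\min\{w,\ \max(0,E_+,E_-)\}.$$
Note that $E_++E_-\le0$. We show that
$$|\dot z|\le\dot E+O(Q).\tag{5}$$

Suppose $U<D$, say $U=U_+$, so that $w=B=O(Q)$. If $A\le4B$, all velocities are $O(w)$. If $A>4B$, then $a_q\ge\alpha>2B$, so $E=w$. In both cases $\dot z$ and $\dot E$ are $O(Q)$, and (5) holds.

Suppose $U=D$. By (4), $S=O(Q)$ and all the $a_i$ and $b_i$ equal $w+O(Q)$. If $y\in[x_1,x_n]$, then $w=O(Q)$ by (3). The same is true if $E=w$, because $E_\pm=O(Q)$. In these two cases $D=O(Q)$, and (5) follows.

In the remaining case, $E<w$ and the strategic agent is not a neighbor of the median. If the median has $j$ neighbors of lower rank, then
$$\dot z=(k-2j)w+O(Q).$$
Every other ordinary agent has $k-1$ neighbors within distance $S$ and one more within distance $\max(A,B)$. Her speed is thus at most $w+O(Q)$.

If $j=q$, then $E_\pm\le0$. Hence $E=0$, $\dot E=0$ and $\dot z=O(Q)$. If $j>q$, then $a_{q+1}\le b_q$, so $E=E_+$ and
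$$\dot E=\dot x_{K+q}+\dot x_{K-q-1}-2\dot z\ \ge\ \big(2(2j-k)-2\big)w-O(Q).$$
Since $k$ is even, $2j-k\ge2$. The right-hand side is therefore at least $(2j-k)w-O(Q)$, which gives (5). The case $j<q$ is symmetric.

By (5), there is a constant $M\ge1$ such that $\Phi=MU-E$ satisfies $|\dot z|\le-\dot\Phi$. The function $\Phi$ is nonnegative, Lipschitz in $x$, and zero at consensus. The jumps increase it by $O(\varepsilon)$ in total, so the total variation of $z$ is $O(\varepsilon)$. ∎

## 4 Conclusion

In bounded confidence models, a leader influences any cluster that she approaches. Topological interactions do offer protection, but only when all clusters are small. A cluster of $2k$ agents is structurally stable and stable to additions in the sense of [5]. Nevertheless, its presence allows one strategic agent, helped by arbitrarily small perturbations, to rearrange the entire population. Since every cluster has at least $k+1$ members, no clusterization is robust to more than $k/2$ strategic agents, however large the population.

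These are worst-case conclusions. The perturbations are chosen together with the strategy, and the strategies of Lemma 2 require high precision and fast switching. We have not determined what strategic agents can achieve when the perturbations are random. For a single strategic agent, a complete description of the reachable clusterizations also remains open.
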